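\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\Wo}{\bar W_1^{\circ}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\CVaR}{CVaR}
\allowdisplaybreaks

\title{Statistical Efficiency of Distributional Policy Evaluation up to Translation
and a Factorization of Return Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the return distributions of a policy is known to have the same worst-case
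sample complexity as learning their means. We show that on mixing chains this
agreement is due to a single scalar: a translation common to all states, which affects
no comparison between states. Once it is removed, the two problems separate.

Let $H=(1-\gamma)^{-1}$ be the horizon and $\tau\le H$ the mixing time. We prove that
learning all return distributions up to a common translation, to $1$-Wasserstein
accuracy $\varepsilon$, has minimax sample complexity
$\widetilde\Theta(H\tau^2\varepsilon^{-2})$ per state with a generative model.
This is a factor $H/\tau$ below the cost of the value function, and a factor $H/\tau$
above the cost of the value function up to translation. The lower bound already holds
for the difference in conditional value-at-risk between two states. On a single
trajectory the minimax complexity is
$\widetilde\Theta((H\tau^2+\tau^3\mu_{\min}^{-1})\varepsilon^{-2})$, where $\mu_{\min}$
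is the least stationary probability. We also show that unmodified synchronous
distributional temporal difference learning attains the new rate for small
$\varepsilon$.

The proofs rest on a factorization of the characteristic function of the return at low
frequencies, and on a damping of all high frequencies caused by discounting. No density
or non-lattice assumption is made, and the rate fails without discounting.
\end{abstract}

\section{Introduction}
In areas such as medicine and finance, a policy is judged by the risk of its return as
well as by the mean. Distributional reinforcement learning (DRL) \cite{BDR} meets this
need by learning the law $\eta(s)$ of the discounted return from each state $s$. For a
fixed policy, this task is called distributional policy evaluation.

Its statistical theory has one main conclusion. With $H=(1-\gamma)^{-1}$, accuracy
$\varepsilon$ in the $1$-Wasserstein metric costs $\widetilde\Theta(H^3\varepsilon^{-2})$
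samples per state.\footnote{A tilde hides powers of logarithms of the problem
parameters.} Rowland et al.\ \cite{Rowland} proved this for a model-based method, and
Peng, Zhang and Zhang \cite{PZZ} proved it for distributional temporal difference (TD)
learning. The value function costs the same, so the distribution appears to be free.

However, the lower bound in \cite{PZZ} discards everything except the mean. It does not
measure the cost of what DRL adds. Moreover, adding one constant to the returns from all
states changes no comparison between states, whether it is made by the mean or by
conditional value-at-risk (CVaR). This suggests a sharper question:
\emph{how many samples are needed to learn the return distributions up to a common
translation, and is the distribution still free in this sense?}

We determine this sample complexity up to logarithms, for every mixing time
$\tau\le H$. The answer to the second part is no.

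\subsection{Contributions}
First, we prove matching upper and lower bounds for the generative model and for
Markovian data (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The sample complexity is
linear in the horizon, and on a trajectory the horizon does not multiply the coverage
factor $\mu_{\min}^{-1}$. When $\tau\ll H$, the entire centered distribution is thus
easier to learn than its mean. The remaining factor $H$ is a real price of risk:
differences of CVaR between states require it, while differences of means do not.

Second, we show that the non-parametric and categorical TD algorithms of \cite{PZZ}
have this behavior without modification (Theorem~\ref{thm:td}). In the synchronous
setting with $T\ge H^2/\tau$ iterations, their error is one random translation plus a
remainder of the new minimax order.

Third, we prove a structural theorem for return distributions
(Theorem~\ref{thm:structure}). Either the returns are concentrated within
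$\widetilde O(\tau)$ of their means, or they are determined, up to any inverse
polynomial error, by the laws of reward sums over $\widetilde O(\tau)$ steps.

\subsection{Related Work}
\paragraph{Theory of Distributional Policy Evaluation}
Finite-sample bounds were given in \cite{Zhang} and made minimax optimal in
\cite{Rowland,PZZ}. Kaya and Hashemi \cite{KH} removed the need for variance reduction
and data dropping with Markovian data. Other recent work treats online inference
\cite{PZ} and other representations of the return \cite{Closed,Spectral}. To our
knowledge, existing guarantees include the location of the distribution in the error.
In the $1$-Wasserstein metric, such a guarantee cannot beat the cost of estimating
values. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Target & Generative model & Markovian data & Source\\
\midrule
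Distributions, worst case & $H^3$ & $H^3/\mu_{\min}$ & \cite{Rowland,PZZ,KH}\\
Values, mixing time $\tau$ & $H^2\tau$ & -- & cf.\ \cite{WBG}\\
Distributions up to translation & $H\tau^2$ & $H\tau^2+\tau^3/\mu_{\min}$ & This work\\
Differences of CVaR & $H\tau^2$ & -- & This work\\
Values up to translation & $\tau^3$ & $\tau^3/\mu_{\min}$ & Remark~\ref{rem:values}\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\varepsilon^{-2}$ in the minimax sample complexity for small
$\varepsilon$, up to logarithms. Generative model samples are counted per state.}
\label{tab}
\end{table}

\paragraph{Mixing and Relative Values}
Wang, Blanchet and Glynn \cite{WBG} obtained the rate $H^2\tau$ for mixing discounted
decision processes. That the common level of a value function is its hardest part is
known from relative Q-learning \cite{DM} and reward centering \cite{Naik}. Subtracting
a constant is a linear operation on values. Centering a distribution is nonlinear, and
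for atomic laws it may remove none of the difficulty (Remark~\ref{rem:lattice}).

\paragraph{Characteristic Functions}
The Bellman equation in the frequency domain appears in \cite{Far}.
Lemma~\ref{lem:rank} is an elementary, time-inhomogeneous form of Nagaev's perturbation
method \cite{Nagaev}. Following a frequency along its geometric orbit is classical for
Bernoulli convolutions \cite{Erdos,PSS}, and truncated Fourier inversion was used to
learn sums of independent variables in \cite{DKS}. Lemma~\ref{lem:hoeff} adapts
Hoeffding's variance calculation for $U$-statistics \cite{Hoeffding}. The discounted
central limit theorem \cite{Gerber} suggests that the centered return should be easy to
learn, but the error of a normal approximation does not decrease with the sample size.

\medskip
Section~\ref{sec:back} fixes the setting and Section~\ref{sec:alg} describes the
algorithms. Section~\ref{sec:eff} states the statistical results, and
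Section~\ref{sec:fact} the structural theorem. Section~\ref{sec:out} outlines the proofs,
which are given in full in the appendices.

\section{Backgrounds}\label{sec:back}
\subsection{Markov Reward Processes}
A fixed policy induces a Markov reward process on a finite set $\cS$. Given $s_t$, the
pair $(r_t,s_{t+1})\in[0,1]\times\cS$ is drawn from an unknown law. Let $P$ be the
transition matrix, and let $\gamma\in[1/2,1)$. Put
\[
G_\ell=\sum_{t<\ell}\gamma^tr_t,\qquad G=G_\infty,\qquad V(s)=\E_sG,
\]
and let $\eta(s)$ be the law of $G$ given $s_0=s$. We assume that an integer
$\tau\le H$ satisfies
\begin{equation}\label{eq:mix}
\max_{s,s'}\mathrm{TV}\big(P^\tau(s,\cdot),P^\tau(s',\cdot)\big)\le\tfrac14 .
\end{equation}
The inequality holds with twice the mixing time of \cite{PZZ}. Let $\mu$ be the
stationary law. For complex $f$ on $\cS$ write $\osc f=\max_{s,s'}|f(s)-f(s')|$. Then
$\osc P^\tau f\le\frac14\osc f$, and therefore $\osc V\le\frac43\tau$.

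The letters $c,C$ denote positive universal constants. We use the martingale
\[
M_\ell=\sum_{t<\ell}\gamma^t\big(r_t+\gamma V(s_{t+1})-V(s_t)\big)
      =G_\ell+\gamma^\ell V(s_\ell)-V(s_0).
\]
Given $s_0$, it has mean zero and range at most $\ell+\frac43\tau$. Define the
\emph{width} $w$ by $w^2=\sum_s\mu(s)\Var_sG$. Orthogonality of the increments and
stationarity give
\begin{equation}\label{eq:width}
w_\ell^2:=\E_\mu M_\ell^2=(1-\gamma^{2\ell})w^2,\qquad
w^2\asymp w_\ell^2H/\ell\quad(\ell\le H).
\end{equation}
Taking $\ell=\tau$ shows that $w^2\le CH\tau$.

\subsection{Error up to Translation}
Let $\nu\oplus u$ be the translate of a law $\nu$ by $u\in\R$. Our loss is the
pseudometric
\[
\Wo(\hat\eta,\eta)=\inf_{u\in\R}\ \max_{s\in\cS}W_1\big(\hat\eta(s),\eta(s)\oplus u\big).
\]
The same $u$ must serve all states. Suppose a risk measure $\mathcal R$ is
$\kappa$-Lipschitz in $W_1$ and satisfies $\mathcal R(\nu\oplus u)=\mathcal R(\nu)+u$.
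Then $\hat\eta$ gives every difference $\mathcal R(\eta(s))-\mathcal R(\eta(s'))$ and every
risk premium $\mathcal R(\eta(s))-V(s)$ to within $2\kappa\Wo$. An example with
$\kappa=2$ is the mean of the lower half of the distribution,
\begin{equation}\label{eq:cvar}
\CVaR(X)=\max_u\{2\E\min(X,u)-u\},
\end{equation}
where any median attains the maximum.

Put $\|g\|_*^2=\frac1{2\pi}\int_\R|g(\xi)|^2\xi^{-2}d\xi$, and let $\varphi_\nu$ be the
characteristic function of $\nu$. By Plancherel's theorem,
$\|\varphi_\nu-\varphi_{\nu'}\|_*$ is the Cram\'er distance, that is, the $L^2$ distance
between the distribution functions. By Cauchy--Schwarz, for every $R>0$,
\begin{equation}\label{eq:W1}
W_1(\nu,\nu')\le\sqrt{2R}\,\|\varphi_\nu-\varphi_{\nu'}\|_*
+\int(|x|-R)_+\,(\nu+\nu')(dx).
\end{equation}

\subsection{Sampling Models}
In the \emph{generative model} we observe independent $\omega_1,\dots,\omega_T$, where
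$\omega_k=(r_k(s),s'_k(s))_{s\in\cS}$ contains one independent transition from each
state. This is the synchronous setting of \cite{PZZ}. With \emph{Markovian data} we
observe one trajectory of length $T$ from an arbitrary start, and
$\min_s\mu(s)\ge\mu_{\min}>0$. To treat both at once, set
\[
h=0\ \text{ (generative model)},\qquad h=\tau/\mu_{\min}\ \text{ (Markovian data)}.
\]

\section{Algorithms for Distributional Policy Evaluation}\label{sec:alg}
\subsection{Distributional TD on a Generative Model}
Let $[\cT_k\nu](s)$ be the law of $r_k(s)+\gamma X$ with $X\sim\nu(s_k'(s))$.
Non-parametric distributional TD (\texttt{NTD}) with step size $\alpha$ starts from any
laws $\eta_0(s)$ on $[0,H]$ and iterates
\[
\eta_k=(1-\alpha)\eta_{k-1}+\alpha\cT_k\eta_{k-1}.
\]
Categorical TD (\texttt{CTD}) also projects each target onto a uniform grid of $K+1$
points, by splitting mass between the two neighboring points.

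\subsection{The Block Product Estimator}
Given a confidence level $\delta$ and a large universal constant $C_0$, put
\[
\Lambda=\lceil C_0\log(2|\cS|HT/\delta)\rceil,\qquad L=\tau\Lambda,\qquad
\ell_{\max}=\min(H,T)/\Lambda^{10}.
\]
We extract two kinds of samples of $G_\ell$ from a trajectory.
\begin{itemize}
\item For $\cY_{\mu,\ell}$, cut the trajectory into $\lfloor T/(L+\ell)\rfloor$ pieces of
length $L+\ell$. In each piece, skip $L$ steps and record the discounted sum of the
remaining $\ell$ rewards.
\item For $\cY_{s,\ell}$, wait for a visit to $s$, record the discounted sum of the next
$\ell$ rewards, and repeat. Keep the first
$m_\ell=\lfloor T/(\ell+2\Lambda^2h)\rfloor$ records.
\end{itemize}
In the generative model, each sample is simulated by always taking the next unused
transition from the current state, with no waiting. One sample needs at most $T$
transitions, so the supply suffices. Different samples may reuse the same data.

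For $\lambda=\mu$ or $\lambda=s$, let $\hat\chi_{\lambda,\ell}$ be the empirical
characteristic function of $\cY_{\lambda,\ell}$, centered at its sample mean.

\begin{algo}\label{alg}
Find the least $\ell\in\{L,2L,4L,\dots\}$ with $\ell\le\ell_{\max}$ for which
$\cY_{\mu,\ell}$ has empirical standard deviation at least $3L$.

\emph{Narrow case: there is no such $\ell$.} Let $\hat\eta(s)$ be the empirical law of
$\cY_{s,\ell'}$, where $\ell'=L\min\{\lceil H/\tau\rceil,\lfloor T/(2L)\rfloor\}$.

\emph{Wide case: $\ell$ exists.} Put $\hat w=L\sqrt{H/\ell}$, $\Xi=\Lambda/\hat w$,
$R=\Lambda^2\hat w$, and
\[
\hat\psi_s(\xi)=\mathbf 1_{|\xi|\le\Xi}\ \hat\chi_{s,L}(\xi)
\prod_{j\ge0}\frac{\hat\chi_{\mu,\ell+L}(\gamma^{j\ell}\xi)}
{\hat\chi_{\mu,L}(\gamma^{j\ell}\xi)} .
\]
Let $\hat\nu_s$ minimize $\|\varphi_\nu-\hat\psi_s\|_*$ over probability laws $\nu$ on
$[-R,R]$. Return $\hat\eta(s)=\hat\nu_s\oplus U(s)$, where $U(s)$ is the mean of
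$\cY_{s,L}$.
\end{algo}
The minimization is a Cram\'er projection onto a compact convex set. If a required
sample is incomplete or the product is undefined, the output is arbitrary.

\section{Statistical Efficiency}\label{sec:eff}
\subsection{Minimax Lower Bound}
\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $4\le\tau\le H$.
\begin{enumerate}
\item[(a)] In either sampling model, if $T\ge\tau+h$, then
\[
\inf_{\hat\eta}\sup\ \E\,\Wo(\hat\eta,\eta)\ge c\,\tau\sqrt{\frac{H+h}{T}} .
\]
The supremum is over two-state processes satisfying \eqref{eq:mix}. With Markovian data
we also require $\min_s\mu(s)\ge\mu_{\min}$, for a given $\mu_{\min}\le1/4$.
\item[(b)] In the generative model, let $T\ge H$. There is a family of processes with
$2\tau$ states satisfying \eqref{eq:mix}, and two states $y,o$, for which every estimator
of $\CVaR(\eta(y))-\CVaR(\eta(o))$ has worst-case expected error at least
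$c\tau\sqrt{H/T}$.
\end{enumerate}
\end{theorem}
The proofs use two-point tests, so errors of these sizes also occur with constant
probability.

\subsection{Non-Asymptotic Analysis with a Generative Model or Markovian Data}
\begin{theorem}[Sample complexity up to translation]\label{thm:upper}
In either sampling model, let $\delta\in(0,1)$ and $T\ge4\Lambda^2(\tau+h)$. With
probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Wo(\hat\eta,\eta)\le C\Lambda^{9}\,\tau\sqrt{\frac{H+h}{T}} .
\]
\end{theorem}
Hence for $\varepsilon\le c\tau$ the minimax sample complexity is
$\widetilde\Theta(\tau^2(H+h)\varepsilon^{-2})$. The theorem also allows $T<H$, when the
data cover less than one horizon. We have not optimized the power of $\Lambda$.

\begin{remark}[Comparison with values]\label{rem:values}
The averages $U(s)$ estimate $V$ up to a constant with error
$\widetilde O(\tau\sqrt{(\tau+h)/T})$; see \eqref{eq:loc}. This is free of the horizon.
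Appendix~\ref{app:lower} shows that it is optimal, and that $V$ itself has minimax error
at least $cH\sqrt{\tau/T}$. So in the generative model, the rate for distributions up to
translation is the geometric mean of the two rates for values. All three agree when
$\tau\asymp H$, which is why worst-case bounds do not distinguish them.
\end{remark}

\subsection{Non-Asymptotic Analysis of Distributional TD}
Let $V_T(s)$ be the mean of $\eta_T(s)$, and let $u_T=\sum_s\mu(s)(V_T(s)-V(s))$.

\begin{theorem}[Error of distributional TD up to translation]\label{thm:td}
In the generative model, for every $\alpha\in[1/T,1]$, \textup{\texttt{NTD}} satisfies
\[
\max_s\E\,W_1\big(\eta_T(s),\eta(s)\oplus u_T\big)
\le C\log^4(2HT)\,\big(\tau\sqrt\alpha+w\alpha\big)+2He^{-\alpha T/H}.
\]
The same holds for \textup{\texttt{CTD}} with an extra term $2H^2/K$. If
$\alpha=2H\log(HT)/T\le1$, the displayed bound is
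\[
\widetilde O\Big(\tau\sqrt{H/T}+H^{3/2}\tau^{1/2}/T\Big).
\]
\end{theorem}
The first term dominates when $T\ge H^2/\tau$, and the step size does not depend on
$\tau$. Theorem~\ref{thm:lower}(a) uses only two states, so it also applies with the
maximum outside the expectation. Distributional TD is therefore minimax optimal up to
logarithms in this range. We do not claim that it is optimal for smaller $T$.

\subsection{The Role of Discounting and of the Logarithms}
\begin{remark}[Undiscounted returns]\label{rem:lattice}
Take one state and an undiscounted sum of $H$ Bernoulli$(p)$ rewards. The centered sum
lies in $\mathbb Z-Hp$, so its law reveals the mean modulo one. Testing $p=1/2$ against
$p=1/2+c\min(H^{-1},T^{-1/2})$ gives minimax error at least $c\min(1,H/\sqrt T)$ in
$\Wo$. The analogue of Theorem~\ref{thm:upper} is therefore false.
\end{remark}

With discounting, a trace of this obstruction may remain. The Bernoulli convolution
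with parameter $\gamma$ is the law of $G$ for independent fair $\{0,1\}$ rewards.

\begin{proposition}\label{prop:bern}
If the Bernoulli convolution with parameter $\gamma$ is singular, then
\[
\liminf_{T\to\infty}\sqrt T\,\inf_{\hat\eta}\sup\E\,\Wo(\hat\eta,\eta)\ge cH,
\]
where the supremum is over one-state processes.
\end{proposition}
A Bernoulli convolution is either singular or absolutely continuous \cite{PSS}. A risk
bound $C\sqrt{H/T}$ with no logarithm would thus prove absolute continuity for every
$\gamma$ close to $1$, a long-standing question that originates in \cite{Erdos}.

\section{A Factorization of Return Distributions}\label{sec:fact}
In this section $\Lambda$ is any integer with $\Lambda\ge C_0\log(2H)$. Put
\[
L=\tau\Lambda,\qquad\beta=\gamma^L,\qquad\zeta=2^{-\Lambda}.
\]
For an initial law $\lambda$, let
$\chi_{\lambda,\ell}(\xi)=\E_\lambda\exp(i\xi(G_\ell-\E_\lambda G_\ell))$. Write
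$\chi_s=\chi_{s,\infty}$.

\begin{theorem}[Factorization and damping]\label{thm:structure}
Under \eqref{eq:mix}, the following hold for every state $s$.
\begin{enumerate}
\item[(a)] If $\ell$ is a positive multiple of $L$ and $|\xi|\le1/(64L)$, then
\[
\chi_s(\xi)=e^{E}\,\chi_{s,L}(\xi)\prod_{j\ge0}
\frac{\chi_{\mu,\ell+L}(\gamma^{j\ell}\xi)}{\chi_{\mu,L}(\gamma^{j\ell}\xi)}
\quad\text{with}\quad|E|\le C\zeta H^2L|\xi|.
\]
\item[(b)] For every $\xi\in\R$,
$\ |\chi_s(\xi)|\le2\exp\big(-c\,w^2\min(\xi^2,L^{-2})\big)$.
\end{enumerate}
\end{theorem}
Part (a) expresses the return through short sums, and only its first factor depends on
$s$. Part (b) says that the frequencies missed by (a) do not matter when $w\gg L$. The
reason is that the reward at time $t$ is seen at frequency $\gamma^t\xi$. However large
$\xi$ is, this sequence spends order $H$ steps at frequencies of order $1/L$, where the
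variance of the rewards forces decay.

\section{Proof Outlines}\label{sec:out}
We ignore logarithms in this section.

\subsection{Analysis of Theorem~\ref{thm:upper}}
Take $h=0$ and $T\ge H$ for simplicity. Monte Carlo has error $w\sqrt{H/T}$, which
suffices when $w\lesssim\tau$. Otherwise the algorithm finds blocks whose reward sums
have spread $\tau$, so that $w^2\approx\tau^2H/\ell$. The data contain $T/\ell$ such
blocks. Centering removes the term linear in $\xi$ from the error of each factor,
leaving $\xi^2\tau^2\sqrt{\ell/T}$. About $H/\ell$ factors matter, and by
Theorem~\ref{thm:structure}(b) only frequencies $|\xi|\lesssim1/w$ matter. The relative
error is therefore $\sqrt{\ell/T}$, and the Wasserstein error is
$w\sqrt{\ell/T}\approx\tau\sqrt{H/T}$. The unknown width cancels.

\subsection{Analysis of Theorem~\ref{thm:td}}
The TD iterate is an average over random subsets of the data of density $\alpha$. This
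makes its nonlinear part of order $w\alpha$. Its linear part has order $w\sqrt\alpha$.
But when $w\gg\tau$, changing one block of $L$ steps acts on the return almost as a
translation, with relative remainder $\tau/w$. Removing the translation leaves
$\tau\sqrt\alpha$.

\section{Conclusions}
Up to a common translation, return distributions cost
$\widetilde\Theta(H\tau^2\varepsilon^{-2})$ samples per state. For $\tau\ll H$ this lies
strictly between the costs of relative and absolute values. Three questions remain.
Algorithm~\ref{alg} uses bounds on $\tau$ and $\mu_{\min}$, and an adaptive version would
be useful. Our TD analysis is synchronous, and it is optimal only for $T\ge H^2/\tau$.
Finally, the logarithmic factors can probably be reduced, although
Proposition~\ref{prop:bern} is an obstacle to removing them.

\appendix
\section{Omitted Proofs in Section~\ref{sec:fact}}\label{app:fact}
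Let $Y$ be either $G_L$ or $M_L$, so that $|Y|\le2L$. Define
\[
K_\xi f(s)=\E_s[e^{i\xi Y}f(s_L)],\qquad a_\xi=K_\xi1,\qquad
\nu_\xi(f)=\frac{\mu K_\xi f}{\mu a_\xi}.
\]
Each $K_\xi$ is nonexpansive in the supremum norm. Write $\xi_j=\beta^j\xi$ and
$\theta=2L|\xi|$. We use $\nu_\xi$ only when $\theta\le1/32$. Note that
$\|a_\xi-1\|_\infty\le\theta$.

\begin{lemma}\label{lem:rank}
If $\theta\le1/32$, then $\|K_\xi f-\nu_\xi(f)a_\xi\|_\infty\le2\zeta\osc f$. Moreover,
$\nu_\xi$ has a complex density with respect to $\mu$ that is within $3\theta$ of $1$.
\end{lemma}
\begin{proof}
Write $Y=\sum_{k<\Lambda}Y_k$, where $Y_k$ collects the terms with
$k\tau\le t<(k+1)\tau$. Both $Y_k$ and $\sum_{j\ge k}Y_j$ are bounded by $2L$. Hence
\[
g_k(s)=\E\big[e^{i\xi\sum_{j\ge k}Y_j}\mid s_{k\tau}=s\big]
\]
is within $\theta$ of $1$, with $g_0=a_\xi$ and $g_\Lambda=1$. Define
\[
R_kf(s)=\frac{\E[e^{i\xi Y_k}(g_{k+1}f)(s_{(k+1)\tau})\mid s_{k\tau}=s]}{g_k(s)} .
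\]
Then $R_k1=1$, and the weight multiplying $f$ is within
$3\theta/(1-\theta)\le4\theta$ of $1$. Since $R_k-P^\tau$ annihilates constants,
$\|(R_k-P^\tau)f\|_\infty\le4\theta\osc f$. Thus
\[
\osc R_kf\le(\tfrac14+8\theta)\osc f\le\tfrac12\osc f.
\]
By telescoping, $K_\xi f=a_\xi u$ with $u=R_0\cdots R_{\Lambda-1}f$, and
$\osc u\le\zeta\osc f$. The number $\nu_\xi(f)=\mu(a_\xi u)/\mu a_\xi$ is within
$\osc u/(1-\theta)$ of every value of $u$. This proves the first claim. Since
$s_L\sim\mu$ under $\E_\mu$, the density of $\nu_\xi$ is
$\E_\mu[e^{i\xi Y}\mid s_L]/\mu a_\xi$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\theta\le1/32$ and $\rho(\xi)=\nu_\xi(a_{\beta\xi})$, so that
$|\rho(\xi)-1|\le2\theta$. The vector $f_k(\xi)=K_{\xi_0}\cdots K_{\xi_{k-1}}1$ lists the
characteristic functions of $G_{kL}$ or $M_{kL}$, according to the choice of $Y$. We
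claim that
\[
f_k(\xi)=z_k(\xi)\big(a_\xi+e_k(\xi)\big),\qquad\|e_k(\xi)\|_\infty\le9\zeta\theta,
\]
with scalars $z_1=1$ and $z_k(\xi)=z_{k-1}(\beta\xi)\rho(\xi)(1+O(\zeta\theta))$.

For $k=1$ take $e_1=0$. For the induction step put $g=a_{\beta\xi}+e_{k-1}(\beta\xi)$, so
that $\|g-1\|_\infty\le2\theta$. Lemma~\ref{lem:rank} gives
$\|K_\xi g-\nu_\xi(g)a_\xi\|_\infty\le8\zeta\theta$, as well as $|\nu_\xi(g)|\ge0.9$ and
$\nu_\xi(g)=\rho(\xi)+O(\zeta\theta)$. This proves the claim.

Since $\sum_j\beta^j\le H$, for every initial law $\lambda$ we obtain
\begin{equation}\label{eq:prod}
\lambda f_k(\xi)=e^{O(\zeta H\theta)}\,(\lambda a_\xi)\prod_{j=0}^{k-2}\rho(\xi_j).
\end{equation}
The product converges absolutely, so \eqref{eq:prod} also holds for $k=\infty$.

(a) Take $Y=G_L$ and $\ell=kL$. By \eqref{eq:prod},
\[
\frac{\mu f_{k+1}(\xi)}{\mu f_1(\xi)}=e^{O(\zeta H\theta)}\prod_{j<k}\rho(\xi_j).
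\]
Multiply these identities at the frequencies $\gamma^{j\ell}\xi$, $j\ge0$, and compare
with \eqref{eq:prod} for the infinite sum started at $s$. This gives (a) for uncentered
characteristic functions. Centering adds the phase $\xi$ times
\[
V(s)-\E_sG_L-\sum_{j\ge0}\gamma^{j\ell}(\gamma^L-\gamma^{\ell+L})\mu V
=\beta\big(P^LV(s)-\mu V\big)=O(\zeta\tau),
\]
up to sign, and this is absorbed in $E$.

(b) If $\beta<1/2$, then $w^2=w_L^2/(1-\beta^2)\le6L^2$, and the claim is trivial for small
$c$. So let $\beta\ge1/2$. Take $Y=M_L$, so that $f_\infty(\xi)=(\chi_s(\xi))_s$. Put
$v(s)=\E_sM_L^2$. As $M_L$ has mean zero,
\begin{equation}\label{eq:a}
|a_\xi-1|\le\tfrac12\xi^2v,\qquad|a_\xi-1+\tfrac12\xi^2v|\le\tfrac16\theta\xi^2v .
\end{equation}
Since $\mu v=w_L^2$, the density bound in Lemma~\ref{lem:rank} gives
$|\rho(\xi)-1+\frac12\xi_1^2w_L^2|\le2\theta\xi_1^2w_L^2$. Hence
$|\rho(\xi)|\le\exp(-\xi_1^2w_L^2/4)$. Now \eqref{eq:prod} and \eqref{eq:width} give
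\[
|\chi_s(\xi)|\le2\exp(-\beta^2\xi^2w^2/4)\qquad\text{for }|\xi|\le1/(64L).
\]
For larger $|\xi|$, let $k$ be the least index with $|\xi_k|\le1/(64L)$. Then
$|\xi_k|\ge1/(128L)$, and $f_\infty(\xi)=K_{\xi_0}\cdots K_{\xi_{k-1}}f_\infty(\xi_k)$ has
norm at most $\|f_\infty(\xi_k)\|_\infty$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:eff}}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use Le Cam's method. If two data laws have Kullback--Leibler divergence at most $1/2$
and their targets are at distance $D$, then under one of them any estimator errs by at
least $D/2$ with probability at least $1/4$. The divergence of Bernoulli$(q')$ from
Bernoulli$(q)$ is at most $(q'-q)^2/(q(1-q))$. Also, if $\nu$ and $\nu'$ have the same
mean, then $|u|\le W_1(\nu,\nu'\oplus u)$, and so
\begin{equation}\label{eq:center}
\inf_uW_1(\nu,\nu'\oplus u)\ge\tfrac12W_1(\nu,\nu').
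\end{equation}

\paragraph{The horizon term}
Let $\cS=\{-1,1\}$ and $r_t=(1+s_t)/2$. The state flips with probability
$q\in\{1/\tau,1/\tau+\Delta\}$, where $\Delta=c/\sqrt{\tau T}$. Both chains satisfy
\eqref{eq:mix} and have uniform stationary law. For small $c$, the divergence is at most
$1/2$ in both sampling models.

From the uniform start, $G=(H+X)/2$ with $X=\sum_t\gamma^ts_t$, and $\E X=0$. By convexity
of $W_1$ and \eqref{eq:center}, it suffices to separate the two laws of $X$ in $W_1$.
Put $x=1-2q\ge0$. For $t_1\le\dots\le t_{2k}$,
\[
\E[s_{t_1}\cdots s_{t_{2k}}]=x^{(t_2-t_1)+\dots+(t_{2k}-t_{2k-1})}.
\]
So $\E X^{2k}$ is a power series in $x$ with nonnegative coefficients, bounded by those
of $(2k)!S^k$, where
\[
S(x)=\sum_{t\le t'}\gamma^{t+t'}x^{t'-t}=\frac1{(1-\gamma^2)(1-\gamma x)} .
\]
Moreover $\frac d{dx}\E X^2=2S'$. Between the two parameters, $S\asymp H\tau$ and
$S'\asymp H\tau^2$. Choose $\xi>0$ with $\xi^2\max S=1/8$ on this interval. Then
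\[
-\frac d{dx}\E\cos(\xi X)\ge\xi^2S'\Big(1-\sum_{k\ge2}k8^{1-k}\Big)\ge\tfrac12\xi^2S'.
\]
The function $\cos(\xi\,\cdot)/\xi$ is $1$-Lipschitz. The separation is therefore at least
$c\xi H\tau^2\Delta\ge c'\tau\sqrt{H/T}$.

\paragraph{The coverage term}
Let $\cS=\{0,1\}$, $r_t=s_t$ and $s_0=0$. Put $P(0,1)=p=4\mu_{\min}/\tau$ and
$P(1,0)=q\in\{2/\tau,2/\tau+\Delta\}$, where $\Delta=c/\sqrt{\tau\mu_{\min}T}\le1/\tau$.
Condition \eqref{eq:mix} holds, and $\mu_{\min}\le\mu(1)\le2\mu_{\min}$. State $1$ is
visited at most $2\mu_{\min}T$ times in expectation, so the divergence is at most $1/2$
for small $c$. We have
\[
V(1)-V(0)=\frac1{1-\gamma+\gamma(p+q)},\qquad V(0)=\gamma pH\,(V(1)-V(0)).
\]
The first quantity changes by order $\tau^2\Delta\asymp\tau\sqrt{h/T}$, and $\Wo$ is at
least half of this change. This proves (a).

With $\mu_{\min}=1/4$, the same pair works in both sampling models. It separates
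$V(1)-V(0)$ by $c\tau\sqrt{\tau/T}$ and $V(0)$ by $cH\sqrt{\tau/T}$, as claimed in
Remark~\ref{rem:values}.

\paragraph{Differences of CVaR}
States $o$ and $y$ pay $0$. There are two deterministic paths of $\tau-1$ states, both
leading to $o$. The first pays $1$ per step and the second pays $0$. From $o$, the chain
enters the first path with probability $p$ and otherwise stays. From $y$, it enters the
first path with probability $3/4$ and the second otherwise.

Let $p\in[\kappa/H,2\kappa/H]$ for a small constant $\kappa$. Every row of $P^\tau$ gives
mass at least $1-\tau p$ to $o$, so \eqref{eq:mix} holds. Put
$b=\sum_{t=1}^{\tau-1}\gamma^t\asymp\tau$, and let $Z$ be the return from $o$. The return
from $y$ is $bB+\gamma^\tau Z$, with an independent $B\sim\mathrm{Bernoulli}(3/4)$.

View $Z$ as a function of the coins tossed at the visits $j=0,1,\dots$ to $o$. Let
$t_j\ge j$ be the time of visit $j$, and $Z_{j+1}$ the return from the next visit.
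Switching coin $j$ from failure to success raises $Z$ by
\[
\gamma^{t_j}b\,(1-Z_{j+1}/H)\in[0,\gamma^jb].
\]
In particular $\E Z\le pHb\le2\kappa b$. These increments are uniformly summable. So for
Lipschitz $f$, the derivative $\frac d{dp}\E f(Z)$ is the sum over $j$ of the expected
increments of $f(Z)$.

Now raise $p$ by $\Delta$ within its interval. For state $o$, use \eqref{eq:cvar} with a
median $u\le4\kappa b$ of the new law. It shows that $\CVaR(\eta(o))$ rises by at most
\[
2\Delta\sum_j\min(\gamma^jb,4\kappa b)\le8\sqrt\kappa\,bH\Delta .
\]
For state $y$, use a median $u\ge b$ of the old law and keep only the branch $B=0$. Then
$\CVaR(\eta(y))$ rises by at least half as much as $\E\min(\gamma^\tau Z,u)$. Fix $j\le H$.
With probability at least $1-6\kappa\ge1/2$, all earlier coins fail and
$Z_{j+1}\le b/2$. On this event, switching coin $j$ raises $\min(\gamma^\tau Z,u)$ by at
least $\gamma^{\tau+j}b/2\ge b/32$. Hence $\CVaR(\eta(y))$ rises by at least
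$bH\Delta/128$.

For small $\kappa$, the difference of the two CVaRs changes by at least $bH\Delta/256$.
Take $p=\kappa/H$ and $\Delta=\kappa/\sqrt{HT}\le\kappa/H$. The divergence is at most
$2\kappa$, and (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Call a term \emph{negligible} if it is at most $C(HT\Lambda)^C\zeta^c$. We take $C_0$ large
enough that these terms are at most $1/T$ and that $\Lambda$ exceeds any required
constant.

\paragraph{The good event}
Given the past, each record of $\cY_{\mu,\ell}$ starts from a law within total variation
$\zeta$ of $\mu$. By successive coupling, the sample is within total variation $T\zeta$ of
an i.i.d.\ sample of $G_\ell$ started from $\mu$.

On the infinite trajectory, the records of $\cY_{s,\ell}$ are i.i.d.\ by the strong Markov
property. With Markovian data, any $L$ steps end at $s$ with conditional probability at
least $\mu_{\min}-\zeta\ge\mu_{\min}/2$. So each wait exceeds
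$2\Lambda^2h=2\Lambda L/\mu_{\min}$ with probability at most $\zeta$.

The algorithm can use $O(|\cS|+\log T)$ different samples. By a union bound, with
probability at least $1-\delta$ all are complete and satisfy Lemma~\ref{lem:sample},
with the scale $b_\ell=C(w_\ell+L)$ of Lemma~\ref{lem:tail}. We work on this event. Since
$V(s)=\E_sG_L+\beta\mu V+O(\zeta\tau)$, we get
\begin{equation}\label{eq:loc}
|U(s)+\beta\mu V-V(s)|\le C\Lambda^{3/2}Lm_L^{-1/2}
\le C\Lambda^{7/2}\tau\sqrt{(\tau+h)/T}.
\end{equation}

\paragraph{The choice of block length}
Under $\mu$, the standard deviation of $G_\ell$ is within $\frac83\tau\le L$ of $w_\ell$.
For $\ell\le\ell_{\max}$, the sample has at least $\Lambda^{10}/4$ records. By
Lemma~\ref{lem:sample}, its standard deviation $\hat\sigma_\ell$ satisfies
$|\hat\sigma_\ell-w_\ell|\le0.1w_\ell+1.1L$. Hence
\begin{equation}\label{eq:select}
\hat\sigma_\ell\ge3L\ \Rightarrow\ w_\ell\ge L,\qquad
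\hat\sigma_\ell<3L\ \Rightarrow\ w_\ell\le5L .
\end{equation}

\paragraph{The narrow case}
Here $w^2\le CL^2H/\ell_{\max}$. If $\ell_{\max}\ge L$, this follows from \eqref{eq:select}
and \eqref{eq:width} at the largest candidate $\ell$. Otherwise it follows from
$w^2\le CH\tau$. Thus
\[
w+L\le C\Lambda^6\tau\max(1,\sqrt{H/T}).
\]
By Lemma~\ref{lem:tail},
$\E_s|G-G_{\ell'}-\gamma^{\ell'}\mu V|\le C\gamma^{\ell'}(w+L)$. The translation
$\gamma^{\ell'}\mu V$ is common to all states, and $m_{\ell'}\ge1$. So
Lemma~\ref{lem:sample} gives
\[
\Wo(\hat\eta,\eta)\le C\Lambda^{3/2}(w+L)\big(m_{\ell'}^{-1/2}+\gamma^{\ell'}\big).
\]
If $\ell'=L\lceil H/\tau\rceil$, then $T\ge H$, $\gamma^{\ell'}\le\zeta$ and
$m_{\ell'}^{-1}\le C\Lambda^2(H+h)/T$. Otherwise $T\le4H\Lambda$, and we bound the last
parenthesis by $2$. The theorem follows in both cases.

\paragraph{The wide case}
As $\hat\sigma_L\le L$, the selected $\ell$ is at least $2L$. Minimality,
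\eqref{eq:select} and $w_\ell^2\le2w_{\ell/2}^2$ give $L\le w_\ell\le8L$. Therefore
\[
w\asymp\hat w\ge\Lambda^5L,\qquad\Xi\le\Lambda^{-4}/L,
\]
and every sample in $\hat\psi_s$ has scale $O(L)$.

For $|\xi|\le\Xi$, all true and empirical characteristic functions in the product are
within $1/4$ of $1$. The bounds of Lemma~\ref{lem:sample} thus pass to their logarithms.
The two stationary samples have at least $cT/\ell$ records, and
$\sum_j\gamma^{2j\ell}\le CH/\ell$. Theorem~\ref{thm:structure}(a) now gives
$\hat\psi_s(\xi)=\chi_s(\xi)e^{E'}$ with $|E'|\le D\xi^2+C\zeta H^2L|\xi|$, where
\[
D=C\Lambda^{5/2}\big(L^2m_L^{-1/2}+\hat w^2\sqrt{\ell/T}\big).
\]
Since $\ell\le\ell_{\max}$, we have $D\Xi^2\le C\Lambda^{-1/2}$. So $|E'|\le1$ and
$|\hat\psi_s-\chi_s|\le2|E'|$ on $[-\Xi,\Xi]$. Outside this interval,
Theorem~\ref{thm:structure}(b) gives $|\chi_s|\le2e^{-c\Lambda^2}\le\zeta$. Hence
\[
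\|\hat\psi_s-\chi_s\|_*\le CD\,\Xi^{3/2}+\text{negligible}.
\]

Let $\nu'_s$ be the law of $G-V(s)$ clipped to $[-R,R]$. By Lemma~\ref{lem:tail}, clipping
has a negligible effect in both $W_1$ and the Cram\'er distance. By the choice of
$\hat\nu_s$,
\[
\|\varphi_{\hat\nu_s}-\varphi_{\nu_s'}\|_*\le2\|\hat\psi_s-\varphi_{\nu'_s}\|_* .
\]
Now use \eqref{eq:W1} and the identity $\hat w\sqrt{\ell/T}=L\sqrt{H/T}$. Up to negligible
terms,
\[
W_1\big(\hat\nu_s,\eta(s)\oplus(-V(s))\big)\le C\Lambda^{5/2}D/\hat w
\le CLm_L^{-1/2}+C\Lambda^5L\sqrt{H/T}.
\]
Together with \eqref{eq:loc}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:td}}
Take $\Lambda=\lceil C_0\log(2HT)\rceil$. Each update contracts $\max_sW_1$ by the factor
$1-\alpha/H$. Replacing $\eta_0$ by $\eta$ therefore changes both $\eta_T(s)$ and $u_T$ by at
most $He^{-\alpha T/H}$. The categorical projection moves mass by at most $H/K$, so the
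same contraction keeps \texttt{CTD} within $H^2/K$ of \texttt{NTD}. It remains to treat
\texttt{NTD} with $\eta_0=\eta$.

Let $\omega^{(0)},\omega^{(1)},\dots$ be i.i.d.\ copies of $\omega_1$. Use $\omega^{(t)}$ for
step $t$ of a trajectory from each state $s$, and call the resulting returns $G(s)$.

\begin{lemma}\label{lem:hoeff}
Let $Z=\sum_sf_s(G(s))$ and $\hat Z=\sum_s\int f_s\,d\eta_T(s)$, where the $f_s$ are bounded
complex functions on $[0,H]$. Put $I(Z)=\sum_{t<T}\Var\E[Z\mid\omega^{(t)}]$. Then
$\E\hat Z=\E Z$ and
\[
\Var\hat Z\le\min\{\alpha\Var Z,\ \alpha I(Z)+\alpha^2\Var Z\}.
\]
\end{lemma}
\begin{proof}
Let $A=\{k_0>\dots>k_{n-1}\}$ contain each of $1,\dots,T$ independently with probability
$\alpha$. Expanding the recursion gives $\eta_T=\E_A[\cT_{k_0}\cdots\cT_{k_{n-1}}\eta]$.
Hence $\hat Z=\E_AZ_A$, where $Z_A$ is $\E[Z\mid\omega^{(0)},\dots,\omega^{(n-1)}]$ evaluated
at $\omega^{(t)}=\omega_{k_t}$. In particular $\E\hat Z=\E Z$.

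For $J\subseteq\{1,\dots,T\}$, let a superscript $J$ denote the corresponding orthogonal
Hoeffding component in $(\omega_1,\dots,\omega_T)$. Since $Z_A^J=0$ unless $J\subseteq A$,
Cauchy--Schwarz gives
\[
\E|\hat Z^J|^2\le\alpha^{|J|}\,\E_A\E|Z_A^J|^2 .
\]
For each $A$, the terms $\E|Z_A^J|^2$ sum to at most $\Var Z$ over nonempty $J$, and to at
most $I(Z)$ over singletons.
\end{proof}

Suppose first that $w\le64\Lambda L$. Let $F_s$ be the distribution function of $\eta(s)$.
Lemma~\ref{lem:hoeff} for indicators and Lemma~\ref{lem:tail} give
\[
\E W_1(\eta_T(s),\eta(s))\le\sqrt\alpha\int\sqrt{F_s(1-F_s)}\le C\Lambda L\sqrt\alpha .
\]
The same bound follows for $\E|u_T|$, which proves the theorem in this case.

From now on let $w>64\Lambda L$. Then $\beta\ge1/2$, and $\Xi:=\Lambda/w\le1/(64L)$. Fix $s$,
and put $X=G(s)-V(s)$ and $d_s=V_T(s)-V(s)$. By Lemmas~\ref{lem:tail}
and~\ref{lem:hoeff}, $\E X^2\le Cw^2$ and $\E d_s^2\le C\alpha w^2$.

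\paragraph{The effect of one block}
Let $\cB_j$ be generated by the $\omega^{(t)}$ with $jL\le t<(j+1)L$. By orthogonality,
\[
I(Z)\le\sum_{j<T}\Var\E[Z\mid\cB_j].
\]
Let $\hat M(x)$ and $\hat s(x)$ be the values of $M_L$ and $s_L$ that block $j$ produces
when entered at $x$. Use the notation of Appendix~\ref{app:fact} with $Y=M_L$, and put
$\hat Kf(x)=e^{i\xi_j\hat M(x)}f(\hat s(x))$. Then
\begin{equation}\label{eq:cond}
\E[X\mid\cB_j]=\beta^jP^{jL}\hat M(s),\qquad
\E[e^{i\xi X}\mid\cB_j]=\big[K_{\xi_0}\cdots K_{\xi_{j-1}}\hat Kf_\infty(\xi_{j+1})\big](s).
\end{equation}

Let $|\xi|\le\Xi$. Put $\lambda_0=p_0=\delta_s$, and for $j\ge1$ put
$\lambda_j=\nu_{\xi_{j-1}}$ and $p_j=\mu$. Define $N_j=\lambda_j(\hat Ka_{\xi_{j+1}})$, so that
$|N_j-1|\le3\theta$. Apply Lemma~\ref{lem:rank} to $K_{\xi_{j+1}}$ and, if $j\ge1$, to
$K_{\xi_{j-1}}$. The second expression in \eqref{eq:cond} becomes a deterministic multiple
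of $N_j$, plus $O(\zeta)$. Taking expectations identifies the multiple:
\begin{equation}\label{eq:local}
\E[e^{i\xi X}\mid\cB_j]=\chi_s(\xi)\,N_j/\E N_j+O(\zeta).
\end{equation}
The density of $\lambda_j$ with respect to $p_j$ is $1+O(\theta)$, and so is $1/\E N_j$. By
\eqref{eq:a}, $|a_{\xi_{j+1}}-1|\le\theta|\xi_j|\sqrt v$. Also
$|e^{i\xi_j\hat M}-1-i\xi_j\hat M|\le\theta|\xi_j||\hat M|$. Together these give
\[
\Big|\frac{N_j-1}{\E N_j}-i\xi_j\,p_j\hat M\Big|
\le C\theta|\xi_j|\ p_j\big(|\hat M|+\sqrt{v(\hat s)}\big).
\]
The last factor is at most $4L$ for $j=0$. For $j\ge1$, its second moment is at most
$4w_L^2$, by Jensen's inequality and stationarity. Finally,
$\xi_jP^{jL}\hat M(s)=\xi_jp_j\hat M+O(\zeta)$.

Now let $Z_\xi=e^{i\xi X}-i\xi\chi_s(\xi)X$. It satisfies
$I(Z_\xi)\le\Var Z_\xi\le Cw^2\xi^2$. Summing the block variances, and using
$\sum_j\xi_j^2w_L^2=\xi^2w^2$, we obtain
\begin{equation}\label{eq:I}
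I(Z_\xi)\le CL^2w^2\xi^4+C\min(T\zeta^2,w^2\xi^2)\qquad(|\xi|\le\Xi).
\end{equation}

For $|\xi|>\Xi$, let $k$ be the least index with $|\xi_k|\le\Xi$. Then $|\xi_k|\ge\Xi/2$, so
$\|f_\infty(\xi_k)\|_\infty\le\zeta$ by Theorem~\ref{thm:structure}(b). If $j<k$, then
\eqref{eq:cond} gives $|\E[e^{i\xi X}\mid\cB_j]|\le\zeta$. If $j\ge k$, drop the first $k$
operators in \eqref{eq:cond}, and apply \eqref{eq:local} at frequency $\xi_k$ from every
state. The result is again $O(\zeta)$. Thus
\begin{equation}\label{eq:Ihigh}
I(e^{i\xi X})\le CT\zeta^2\qquad(|\xi|>\Xi).
\end{equation}

\paragraph{The centered error}
Let $\hat\varphi$ be the characteristic function of $\eta_T(s)\oplus(-V(s))$. We compare it
with $e^{i\xi d_s}\chi_s$. For $|\xi|\le\Xi$,
\[
|\hat\varphi-e^{i\xi d_s}\chi_s|\le|\hat Z_\xi-\E Z_\xi|+\tfrac12\xi^2d_s^2 .
\]
Lemma~\ref{lem:hoeff} and \eqref{eq:I} control the first term. The minimum in
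\eqref{eq:I} has a negligible integral against $\xi^{-2}d\xi$. For $|\xi|>\Xi$,
Lemma~\ref{lem:hoeff} and \eqref{eq:Ihigh} give $\E|\hat\varphi|^2\le\alpha^2+CT\zeta^2$,
while $|\chi_s|\le\zeta$. Up to negligible terms,
\begin{align*}
\E\|\hat\varphi-e^{i\xi d_s}\chi_s\|_*
&\le C\big(\sqrt\alpha Lw\,\Xi^{3/2}+\alpha w\,\Xi^{1/2}+\alpha w^2\Xi^{3/2}
+\alpha\,\Xi^{-1/2}\big)\\
&\le C\Lambda^{3/2}w^{-1/2}(L\sqrt\alpha+w\alpha).
\end{align*}
Apply \eqref{eq:W1} with $R=\Lambda^2w$. Since $\E\eta_T(s)=\eta(s)$, Jensen's inequality gives
$\E(|d_s|-R/2)_+\le\E(|X|-R/2)_+$. The expected tail term is therefore at most
$3\E(|X|-R/2)_+$, which is negligible by Lemma~\ref{lem:tail}. As $\alpha\ge1/T$,
\[
\E W_1\big(\eta_T(s),\eta(s)\oplus d_s\big)\le C\Lambda^{5/2}(L\sqrt\alpha+w\alpha).
\]

\paragraph{A common translation}
Take $Z=X-\sum_x\mu(x)(G(x)-V(x))$, so that $\hat Z=d_s-u_T$ and $\E Z=0$. By
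\eqref{eq:cond},
\[
|\E[Z\mid\cB_j]|=\beta^j|P^{jL}\hat M(s)-\mu\hat M|\le4L\zeta^j .
\]
So $I(Z)\le CL^2$, and $\Var Z\le Cw^2$. Lemma~\ref{lem:hoeff} gives
$\E|d_s-u_T|\le C(L\sqrt\alpha+w\alpha)$. The triangle inequality completes the
proof. \qed

\subsection{Proof of Proposition~\ref{prop:bern}}
Let $Z$ and $Z_u$ be the returns with Bernoulli$(1/2)$ and Bernoulli$(1/2+u)$ rewards,
coupled monotonically. By singularity, there are open sets $O$ of arbitrarily small
Lebesgue measure $|O|$ with $Z\in O$ almost surely. The function
$f(x)=|O\cap(-\infty,x]|$ is $1$-Lipschitz. By dominated convergence,
\[
u^{-1}\E[f(Z+Hu)-f(Z)]\to H\qquad(u\downarrow0).
\]
On the other hand,
\[
\E[f(Z_u)-f(Z)]\le\E\min(|O|,Z_u-Z)\le u\sum_t\min(|O|,\gamma^t),
\]
and the last sum tends to $0$ with $|O|$. Hence
$\liminf_{u\downarrow0}W_1(Z_u,Z+Hu)/u\ge H$. These two variables have the same mean.
Apply \eqref{eq:center} and Le Cam's method with $u=c/\sqrt T$. \qed

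\section{Other Technical Lemmas}
\begin{lemma}\label{lem:tail}
Let $\ell$ be a multiple of $L$ or $\infty$, and put $b_\ell=C(w_\ell+L)$. For every initial
law $\lambda$, both $X=G_\ell-\E_\mu G_\ell$ and $X=G_\ell-\E_\lambda G_\ell$ satisfy
$\E_\lambda e^{|X|/b_\ell}\le2$.
\end{lemma}
\begin{proof}
Both variables are within $C\tau$ of $M_\ell$. Write $M_\ell=\sum_{j<\ell/L}\beta^jM^{(j)}$,
where $M^{(j)}$ is $M_L$ computed from time $jL$ onward, so that $|M^{(j)}|\le2L$. For
$j\ge1$, condition on the history up to time $(j-1)L$. Then $M^{(j)}$ has mean zero and
second moment at most $w_L^2+4L^2\zeta$.

The terms with odd $j$ thus form a martingale with predictable variance at most
$\sigma^2=w_\ell^2+4L^2$, since $\zeta H\le1$. So do the terms with even $j\ge2$. By
Freedman's inequality \cite{Freedman}, each of the two sums exceeds $x$ in absolute value
with probability at most $2\exp(-x^2/(2\sigma^2+4Lx/3))$. Integrating this tail proves the
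lemma.
\end{proof}

\begin{lemma}\label{lem:sample}
Suppose $\E e^{|X-\E X|/b}\le2$, and take $m\le T$ independent copies of $X$. With
probability at least $1-CT\zeta$, the following hold.
\begin{enumerate}
\item[(i)] The empirical law has $W_1$ error at most $C\Lambda^{3/2}b/\sqrt m$. The same
bound holds for the error of the sample mean.
\item[(ii)] The empirical variance has error at most $C\Lambda^{5/2}b^2/\sqrt m$.
\item[(iii)] The centered empirical and true characteristic functions satisfy
$|\hat\chi(\xi)-\chi(\xi)|\le C\Lambda^{5/2}b^2\xi^2/\sqrt m$ for all $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\E X=0$ and put $B=\Lambda b$. Except with probability $2me^{-\Lambda}$, all
observations lie in $[-B,B]$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}
gives $\|\hat F-F\|_\infty\le\sqrt{\Lambda/m}$, except with probability $2e^{-2\Lambda}$.
Outside $[-B,B]$ we then have $|\hat F-F|(x)\le2e^{-|x|/b}$. Hence
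\[
\int|\hat F-F|(x)\,(1+|x|/B)\,dx\le\Delta:=CB\sqrt{\Lambda/m}.
\]
So the empirical mean of any $g$ with $|g'(x)|\le1+|x|/B$ has error at most $\Delta$. This
gives (i), and the sample mean satisfies $|\bar x|\le\min(B,\Delta)$. Taking
$g=x^2/(2B)$ gives (ii).

Taking $g=(e^{i\xi x}-1-i\xi x)/(\xi^2B)$ gives
\[
e^{i\xi\bar x}\hat\chi(\xi)=\chi(\xi)+i\xi\bar x+O(\xi^2B\Delta).
\]
Since $|\chi(\xi)-1|\le|\xi|b$, the same expansion holds for $e^{i\xi\bar x}\chi(\xi)$.
Subtracting proves (iii).
\end{proof}

\end{document}
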